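# A (5/3 + ε)-Approximation and a Matching Lower Bound for Strip Packing with Alternative Plans and Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider strip packing in which every job offers a list of alternative plans. A plan consists of at most d rectangles, and each rectangle has its own release time and delivery time. One plan of every job must be packed into a strip of width 1 so that the last delivery is as early as possible. For all fixed d and ε > 0 we give a polynomial-time algorithm with absolute approximation ratio 5/3 + ε. Unless P = NP, no ratio below 5/3 is possible for d ≥ 2, and none below 8/5 for d = 1.

If all release and delivery times are zero, our method achieves the ratio 3/2 + ε, which matches the known lower bound. This case contains classical strip packing and the scheduling of moldable tasks, given by lists of modes, on contiguous processors.

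**Keywords:** strip packing, moldable tasks, release times, delivery times, absolute worst-case ratio

## 1 Introduction

A packing of rectangles into a strip can be read as a schedule: the width of the strip is a line of processors and the height is time. Classical strip packing omits two features of such schedules. A job can often be carried out in several ways, and its parts cannot run at arbitrary times. We study the problem with both features.

An instance consists of n *jobs*, each given by an explicit nonempty list of *plans*. A plan is a set of at most d rectangles, where d is a constant. A rectangle (w, h, r, q) has width w ∈ (0, 1], height h > 0, *release time* r ≥ 0 and *delivery time* q ≥ 0, all rational. A *packing* selects one plan for every job and places the selected rectangles into a strip of width 1, axis-parallel and without overlap. The bottom edge of each rectangle must lie at a height y ≥ r. The *value* of the packing is the maximum of y + h + q, and OPT is the minimum value. Thus a packing has value at most T if and only if every rectangle lies in its window [r, T − q].

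For d = 1 the problem includes strip packing with or without rotations by 90 degrees, strip packing with release times, and contiguous scheduling of moldable tasks. The number m of processors may be exponentially large: if all widths are multiples of 1/m, we can round all x-coordinates down to such multiples. Plans with several rectangles describe jobs that can run in separate phases. Alternatives and phases have been studied for throughput objectives in [3, 4].

An algorithm has (absolute) ratio ρ if it always returns a packing of value at most ρ·OPT. Already for classical strip packing, a ratio below 3/2 would solve Partition.

**Results.** For classical strip packing, Schiermeyer [21] and Steinberg [22] obtained the ratio 2. Harren and van Stee [10] improved it to 1.9396, and Harren, Jansen, Prädel and van Stee [9] to 5/3 + ε. The last paper is our starting point. It suggests malleable tasks as a further use of its rearrangements, and it notes the lack of an approach to lower bounds above 3/2. The ratio 3/2 + ε has been reached for skewed rectangles [8], for guillotine packings [18] and for demand strip packing [6].

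For moldable tasks on contiguous processors, the ratio 2 follows from [23] and [22]. If the running time may be polynomial in m, then 3/2 + ε [16] and even 5/4 + ε [14] are possible, and the latter is best possible [11]. Monotone tasks form an easier special case; see [7] for recent work.

With release times, Augustine, Banerjee and Irani [1] gave an asymptotic approximation scheme for a fixed number of processors. Jansen [12] obtained 3/2 + ε with release dates when the processors of a task need not be contiguous. We know of no earlier absolute ratio below 2 for the contiguous problem with release times, even without alternatives.

Our main result determines the approximability of the general problem for every d ≥ 2.

**Theorem 1.** For all fixed d ≥ 1 and ε > 0 there is a polynomial-time algorithm that returns a packing of value at most (5/3 + ε)·OPT.

**Theorem 2.** Unless P = NP, no polynomial-time algorithm has a ratio below 5/3 for d = 2, or a ratio below 8/5 for d = 1. This holds even if every job has at most two plans.

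The excess over 3/2 is caused by the time windows.

**Theorem 3.** For all fixed d ≥ 1 and ε > 0 there is a polynomial-time algorithm with ratio 3/2 + ε for the instances in which all release and delivery times are zero.

In particular, Theorem 3 improves the ratio of [9] for classical strip packing. The exponents in our running times grow very quickly with 1/ε.

**Techniques.** Like [9], we first pack almost everything and then make room for a few thin leftovers. Raising the upper part of a packing, and placing one block on top of a wider one, are operations taken from that paper. Its initial packing, computed by area maximization [2], does not suit time windows. A wide rectangle of negligible area may still need a free horizontal line inside its window. We therefore compute a different initial packing and afterwards move everything upwards by at most 2/3.

Tall leftovers are the main difficulty, and we do not always create a hole for them. We overfill all relevant containers of tall rectangles except one, using rectangles taken from that one. Widening a container needs no extra height, since its neighbours only move apart. So the packing has to be compressed at a single place, and 2/3 is enough to pay for this compression and for the short leftovers together.

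The initial packing uses several known tools: linear grouping [17], rounding to a grid and sorting vertical slices [15, 20], a pigeonhole choice of the number of guessed items in the spirit of [13], and vertices of assignment polytopes [19].

## 2 Overview of the algorithm

Throughout, 1/ε is an integer of at least 8. We treat two settings together. In the *general setting* (Theorem 1) let c = 2/3. In the *plain setting* (Theorem 3) let c = 1/2.

**Shelf packing.** We use Next Fit Decreasing Height (NFDH) as a subroutine.

**Lemma 1** (Coffman, Garey, Johnson and Tarjan [5]). NFDH packs rectangles of total area A, widths at most w and heights at most h into a strip of width w and height at most 2A/w + h. If all widths are at most εw, the height is at most A/((1 − ε)w) + h.

**Scaling.** We may restrict attention to instances with OPT ≤ 1.

**Lemma 2.** Suppose that a polynomial-time algorithm finds a packing of value at most v whenever OPT ≤ 1. Then there is one with ratio (1 + ε)v.

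*Proof.* For every job take a plan that minimizes the largest r + h + q among its rectangles. Let T be the largest of these minima. Then T ≤ OPT ≤ dnT, since every selected rectangle can be given its own slab of height T. For each i with (1 + ε)^i ≤ 2dn, divide all heights and times by (1 + ε)^i·T and run the algorithm. One of these divisors lies between OPT and (1 + ε)OPT. Return the best packing. ∎

**Layouts.** Consider the area [0, 1] × [0, H], divided into N rows of equal height. A *span* is a vertical interval made of whole rows, so there are at most N² spans. In the general setting a span is *tall* if it contains [H/3, 2H/3]. In the plain setting it is tall if it is longer than H/2. All other spans are *short*. In both settings any two tall spans overlap.

A *cell* is a box whose vertical extent is a span, and it is tall or short as its span is. A rectangle *fits* the span [a, b] if

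h ≤ b − a,  r ≤ a + ε  and  b + q ≤ 1 + c₁ε.

Here c₁ is an absolute constant that results from Section 3.

A *layout* is a partition of the area into at most K cells, together with a plan for every job, such that the following conditions hold.

**2.1.** Apart from at most K *leftovers*, every selected rectangle is packed into a cell whose span it fits. In a tall cell the rectangles stand side by side. Every leftover is assigned to a short span that it fits, or to a tall cell whose span it fits.

**2.2.** Call a short span I *active* if some leftover is assigned to it. These leftovers have width at most a number σ(I), and we call L(I) = 20Kσ(I) the *demand* of I. The cells with span I have total width at least 5N³L(I), even if any 2N² of them are disregarded.

**2.3.** Some tall cells are *open*, and no other tall cell is assigned a leftover. An open cell C contains M = 15K⁵ designated *reserve* rectangles. Let σ(C) be their smallest width. The leftovers assigned to C have width at most σ(C), and the unused width of C is at most Kσ(C). The total width of the leftovers assigned to open cells is at most the total unused width of the open cells.

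**Lemma 3.** If OPT ≤ 1, then a layout with H ≤ 1 + c₁ε can be computed in polynomial time. The numbers N and K ≥ 1/ε are bounded in terms of d and ε.

**Modifying layouts.** Except in Section 3, we measure the heights of a layout in units of H, so that it fills the unit square. An *arrangement* places the cells, with their contents and without overlap, in [0, 1] × [0, 1 + c]. Each cell is raised by an amount in [0, c], called its *lift*, and only short cells may also move sideways. If no cell moves sideways and the lifts never decrease upwards along a vertical line, there is no overlap.

In the general setting, an interval [s, t] *serves* the span [a, b] if it contains [a + λ, b + λ] for some λ ∈ [0, 2/3]. This is equivalent to

t − s ≥ b − a,  s ≤ a + 2/3  and  t ≥ b.  (1)

In particular, an interval that contains [2/3, 1] serves every span that is not longer than itself. In the plain setting, an interval serves a span if it is at least as long.

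A rectangle that fits a span may be placed in any empty box of sufficient width whose vertical extent serves that span. In the general setting we place it within [a + λ, b + λ]. The *supply* of a span I in an arrangement is the measure of the set of x for which the vertical line through x contains an empty segment that serves I.

**Algorithm.** The algorithm for the general setting is as follows.

> **Algorithm 1** Pack an instance with OPT ≤ 1
>
> 1. Compute a layout (Lemma 3).
> 2. Determine the cell P, the number D and the major spans (Section 4).
> 3. **if** Condition 5.1 or 5.2 holds **then** compute the arrangement of Lemma 5,
> 4. **else** compute the arrangement of Lemma 6.
> 5. Insert the leftovers (Lemma 4).
> 6. Return to the original units and move the whole packing up by ε.

Section 3 proves Lemma 3. Section 4 gives conditions under which an arrangement can absorb all leftovers. Sections 5 and 6 construct such arrangements, and Section 7 completes the proof of Theorem 1. Theorems 3 and 2 are proved in Sections 8 and 9.

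## 3 Computing a layout

Fix a packing of value at most 1. Steps 1 to 4 simplify this packing and are only part of the analysis. Step 5 is the algorithm.

Some rectangles will be kept in *bins*. A bin is a reserved space together with a rule that says which rectangles it accepts, what size they have, and what its capacity is. We make sure that every accepted set of total size at most 1 + ε times the capacity can be packed into the reserved space in polynomial time. A function Φ with Φ(ρ) > ρ is fixed in Step 3, and a constant γ = γ(ε) ≤ ε² in Step 4.

**Step 1: medium heights.** Call a rectangle *small* if its height is at most ε². For 0 ≤ k < 1/ε, *zone* k consists of the small rectangles whose bottom edge lies in [kε, (k + 1)ε). We ignore empty zones. Let A_k be the total area and W_k the largest width in zone k.

Let ρ₀ = 1 and ρ_{i+1} = Φ(ρ_i). For some i ≤ 1/ε, none of the ratios A_k/W_k lies in (ρ_i, ρ_{i+1}]. Put ρ = ρ_i. Then every zone is either *sparse*, with A_k/W_k ≤ ρ, or *dense*, with A_k/W_k > Φ(ρ).

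Let δ_j = ε²γ^j. In zone k, fewer than 2ρ/ε² of the height ranges (δ_{j+1}, δ_j] carry an area above ε²A_k/(2ρ). Hence for some j ≤ 2ρ/ε³ the range carries at most this area in every zone. Put δ = δ_j and μ = δ_{j+1}. Rectangles with height in (μ, δ] are *medium*, and those with height at most μ are *flat*.

For every zone we choose a horizontal line and some rectangles of the zone whose interiors it meets.

- In a sparse zone we choose one rectangle of width W_k.
- A dense zone lies in a slab of height 2ε. So some line meets rectangles of the zone of total width at least A_k/(2ε) ≥ 4A_k, and we choose these.

Raise every rectangle by 3ε² for each chosen line at or below its bottom edge. This frees a height of 3ε² directly above each chosen rectangle. There we put a *dummy* of the same width and of height 3ε². The total height is at most 1 + 3ε.

Remove the medium rectangles of zone k and assign them to a bin. Its reserved space consists of m_k = ⌈A_k/(ρW_k)⌉ *blocks* of size W_k × 3ε², which we locate in Step 3. Note that m_k ≤ dn. The bin accepts rectangles of width at most W_k and height at most ε². Size is area, and the capacity is ε²m_kW_k/2.

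By Lemma 1, even twice this area can be packed into width W_k and height 2ε²m_k + ε². Split such a packing into m_k parts according to the heights of the bottom edges, at multiples of 2ε². Each part fits into a block.

**Step 2: rows.** Let g = εδ. Stretch the picture vertically by 1 + 2ε and cover it by N = ⌈(1 + 3ε)(1 + 2ε)/g⌉ rows of height g. Every dummy and every remaining rectangle that is not flat gains at least 2g in height. We shrink its image to the rows that it covers completely, which leaves enough height for the original.

In each row, call the maximal boxes between these images *gaps*. Assign each flat rectangle to the gap that contains its bottom edge. The flat rectangles of a gap can be packed into its width and height g + μ. The images and the gaps partition the area, and we call them *pieces*.

**Step 3: few cells.** The *kind* of a piece tells whether it is a rectangle, a gap or a dummy, and for a dummy it tells the zone. Gaps and dummies are short. A *family* is the set of all short pieces of one kind and one span. Write w₁ ≥ w₂ ≥ … for the widths in a family, continued by zeros.

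For a number R > 2N² to be chosen, declare the R widest pieces of each family *rigid*, and draw vertical lines through their sides. Declare every tall piece cut by such a line rigid as well, and draw lines through its sides. Tall pieces have disjoint x-ranges, so the new lines cut no tall piece. Each rigid piece becomes a cell.

Between two consecutive lines, sort the vertical slices by the sequence of kinds and spans that they meet. Keep the slices with the same tall span together. This does not affect the rigid pieces. The other tall pieces with a common span now stand side by side, uncut, and form one cell. Each sequence also yields one box for each of its non-rigid short entries. Divide each such box into 4N² cells of equal width, called *fluid* cells. The fluid cells of a family have the same total width as its non-rigid members.

The number of cells is linear in R. This remains true when we count the bins of Steps 1 and 4 and the empty cells of Step 5. So we can fix κ = κ(N, d, ε) before choosing R, such that K = κR is at least 1/ε and at least d times the number of all cells and bins. We choose R so that every family satisfies

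Σ_{i>2N²} w_i ≥ (200N³/ε)·K·w_R.  (2)

If a family violates (2) for R, then w_R is more than a fraction ε/(200N³κR) of the left-hand side. For each family, the actual fractions sum to at most 1 over all R > 2N². The harmonic series diverges, so some R bounded in terms of N, d and ε works for all families.

Since N is bounded in terms of ρ and ε, the number K is bounded in terms of ρ, d and ε. We let Φ(ρ) > ρ be such a bound.

Now we locate the blocks. In a sparse zone m_k = 1, and the only dummy is rigid and holds the block. In a dense zone, at most K dummy cells have total width at least 4A_k. They hold at least 4A_k/W_k − K ≥ m_k blocks. Shrink each dummy cell to the width of its blocks.

Next, lay out the non-rigid gaps of each family consecutively across its fluid cells. At most K of them are cut. Split the contents of each cut gap into 1/ε parts of height at most εg + μ ≤ 2εg and width at most w_R. By (2), the cells of the family have total width at least (K/ε + K)w_R. So all these parts fit side by side on top of the contents of these cells. Now the flat rectangles of every gap cell can be packed into its width and height (1 + 3ε)g ≤ 2g.

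**Step 4: bins for flat rectangles.** We use two types of bins. Both accept only heights up to μ, and the capacity is the height of the bin.

- A *stack bin* of width w accepts widths up to w. The size of a rectangle is its height.
- An *area bin* of width w accepts widths up to εw. The size of a rectangle is its area divided by w.

Take a nonempty gap cell of width B, with its contents packed as in Step 3. Let B′ be the power of two with B/2 < B′ ≤ B. Call a rectangle *narrow* if its width is at most ε²B′, and *wide* otherwise. A horizontal line meets fewer than 2/ε² wide rectangles.

Sort the wide rectangles by non-increasing width and split them into groups G₁, G₂, … of total height in [εg, εg + μ). The last group may be lower. There are at most 4/ε³ + 1 groups. Classify the horizontal lines by the number of members of each group that they meet. The number of classes is at most a constant Q = Q(ε).

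For each class create a layer whose height is the measure of the class. For each member of G_i met by a line of the class, the layer gets a stack bin as wide as the widest member of G_{i+1}, if that group exists. The rest of the width B, rounded down to a multiple of εB′, becomes an area bin. Add two more layers: a stack bin of height εg as wide as the widest member of G₁, and an area bin of width B′ and height 2εg.

The stack bins for each group have total height at least εg. The area bins have at least the area of the narrow rectangles, because the last layer makes up for the rounding. Increase the height of every layer by between 2μ and 3μ, to a multiple of μ. All sizes are at most μ, so a greedy assignment now puts all rectangles into the bins within their capacities.

Let γ = ε²/(Q + 2), so that (Q + 2)μ = εg. The layers have total height (1 + O(ε))g. By Lemma 1, a layer of height η whose bins are overloaded by a factor 1 + ε needs height at most η(1 + ε)/(1 − ε) + μ. So it suffices to stretch all rows once more by a common factor 1 + O(ε). Let H be the resulting total height. Shrink each gap cell to the width of its widest layer.

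Consider a rectangle whose original extent was [y, y + h]. Every cell associated with it, directly or through its bin or family, has a span [a, b] with a ≥ y − ε and b ≤ y + h + O(ε). So for a suitable absolute constant c₁ the rectangle fits these spans, and H ≤ 1 + c₁ε.

**Step 5: guessing and rounding.** We enumerate the following data, subject to the bounds established above:

- the parameters, the kinds and spans of the cells, and the left-to-right order of any two cells whose spans overlap;
- the bins, with their layers and blocks;
- the rectangles in the rigid cells;
- the M widest rectangles of each tall cell and the M largest of each bin, or all of them if there are fewer than M.

There are polynomially many possibilities. Indeed, the width of a bin is an input width, or a bounded multiple of εB′ for a power of two B′ between half the smallest input width and 1. Call the guessed rectangles *pinned*. A tall cell with M pinned rectangles is open, and these form its reserve.

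An unpinned rectangle may go to three types of places, provided it fits the spans involved:

- to a fluid cell of a family of rectangles with span I, if its width is at most σ(I) := w_R;
- to an open cell, if it is no wider than any rectangle pinned there;
- to a bin with M pinned rectangles, if the bin accepts it and it is no larger than any of them.

An *option* of a job is a plan together with a place for each of its rectangles, consistent with the pinned ones. As d is constant, there are polynomially many options.

We set up a linear program. Its variables are a weight for each option, the left edge of each cell, and the widths of the open cells and of the fluid cells for rectangles. Its constraints are as follows.

- The weights of each job are nonnegative and sum to 1.
- The cells lie within the strip and respect the guessed order without overlap.
- The load of a bin is at most its capacity, the load of a fluid cell is at most its width, and the load of an open cell equals its width.
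- The width bounds of Condition 2.2 hold for each family of rectangles that has fluid cells.

For the correct guess the program is feasible: distribute the non-rigid members of each family over its fluid cells in proportion to their widths. For the last constraint, note that disregarding 2N² cells removes at most the 2N² widest rigid pieces and half of the fluid width. So half of the left-hand side of (2) remains.

Take a guess with a feasible program, fix the positions and widths, and compute a vertex of the remaining polytope. The number of jobs with more than one positive option is at most the number of load constraints, hence at most K/d. For each such job, choose a positive option that puts the least total width into tall cells. Its unpinned rectangles that go to bins are added to these bins. This overloads a bin by at most a fraction K/M ≤ ε. Its other unpinned rectangles become leftovers.

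The unused width of an open cell C is the load of the unpinned rectangles of these jobs, which is at most Kσ(C). By the choice of the options, the leftovers assigned to open cells have total width at most the sum of these loads. Finally, fill the uncovered parts of each row with empty cells. This proves Lemma 3. ∎

## 4 Inserting the leftovers

If there is no open cell, call all active spans *major* and put D = 0. Otherwise we make the following choices.

Among the open cells with a given span, call one with the largest σ(C) the *leader*. Order the reserve of each leader C by non-decreasing width, and let ω(C) be the width of its K²-th member. Let P be a leader with the largest ω(C), and write its span as [α, 1 − β].

The 2K³ reserve rectangles of P that follow the first K² are the *movers*. Let D be 4K³ times the width of the widest mover. The *spot* of a leader C ≠ P is the rightmost part of its x-range of width D, or its whole x-range if that is narrower. There are at most N² spots.

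From the subsequent reserve rectangles of P, form K + 2 consecutive bundles of 4K⁴ rectangles each. Their widths satisfy KD ≤ b₁ ≤ … ≤ b_{K+2}. There are at most K active spans, so some interval (b_i, b_{i+1}] contains none of the numbers Kσ(I). We call bundles i and i + 1 the *hosts*. An active span is *minor* if Kσ(I) ≤ b_i, and *major* otherwise. Thus for a major span I,

σ(I) > D, and each host is narrower than Kσ(I).  (3)

We need two facts about the span of P. Every short span is served by [α, α + c] or by [1 − β, 1 − β + c]. Every tall span is served by [α, 1 − β + c]. In the plain setting both follow by comparing lengths. In the general setting they follow from (1), since α, β ≤ 1/3 and a short span [a, b] has b < 2/3 or a > 1/3.

**Lemma 4.** Suppose that an arrangement satisfies the two conditions

**4.1.** the supply of every major span is at least its demand;

**4.2.** if P exists, then over its x-range no other cell meets the heights (α, 1 − β + c);

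and one of the two conditions

**4.3.** P does not exist, or there is an empty box of width D that serves the span of P;

**4.4.** there are heights θ₀ ≥ α and θ₁ ≤ 1 − β + c whose horizontal lines cut no cell and have all tall cells between them. Moreover, for each leader C ≠ P some interval in [θ₀, θ₁] serves the span of P and, over the spot of C, meets no cell other than C.

Then in polynomial time we can pack all selected rectangles into [0, 1] × [0, 1 + c], each within an interval that serves a span which it fits.

*Proof.* We first insert the *tall leftovers*, that is, those assigned to open cells. None of them is wider than ω(P), and so none is wider than a mover.

**Tall leftovers under Condition 4.3.** Put K movers side by side into the empty box. Put the tall leftovers side by side into the width freed in P. By Condition 4.2, the heights available there serve every tall span.

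**Tall leftovers under Condition 4.4.** Add each tall leftover to its cell, regardless of the available width. Then make two transfers.

First, each leader gives K of its K² narrowest reserve rectangles to every other open cell C with the same span. They have total width at least Kσ(C), so the contents of C are now at least as wide as C. A leader C is left with unused width at most Kσ(C) + K²ω(C) ≤ 2K²ω(P). Second, P gives 2K² movers to each other leader.

Now the contents of each open cell C ≠ P exceed its width by some Δ_C ≥ 0. Let Δ be the sum of these excesses. At most K + K² + 2K³ rectangles were added or transferred, and none is wider than the widest mover. Hence Δ ≤ D. By the last sentence of Condition 2.3, the unused width of P is at least Δ.

For x outside the interior of the x-range of P, define

φ(x) = x + Σ{Δ_C : the right side of C is at most x} − Δ·[x lies to the right of P].

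This map is non-decreasing, fixes 0 and 1, and moves no point by more than D. By Condition 4.2, each other cell between the two lines lies entirely to the left or to the right of P. Move the left side of each cell between the lines from x to φ(x). Give each open cell with x-range [x, x′] the new x-range [φ(x), φ(x′)].

This widens each C ≠ P by Δ_C and narrows P by Δ, within its old x-range. Any other moved cell with old x-range [x, x′] lies within [φ(x), φ(x′)]. So moved cells that were horizontally disjoint remain so, and all other pairs of cells are vertically disjoint.

In a leader C ≠ P we put the movers at the right end, at the heights given by Condition 4.4. Any other cell that meets these heights was disjoint from the spot of C. It was therefore horizontally disjoint from C, or it ended at least D before the right side of C. Both properties survive the map φ, so the movers overlap nothing. All other rectangles of C fit its span and stay inside it.

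**Leftovers of minor spans.** Place one host with lift 0 and the other with lift c, as Condition 4.2 allows. This leaves the heights [1 − β, 1 − β + c] empty above the first host and [α, α + c] empty below the second. The leftovers of all minor spans have total width at most b_i, so they fit into these two boxes.

**Leftovers of major spans.** Insert them in order of non-decreasing σ(I). Consider a leftover of span I, and let σ = σ(I).

The sides of the cells in the given arrangement divide [0, 1] into at most 2K + 1 intervals. The set that defines the supply of I is a union of such intervals. Shorten each of them by σ at both ends. As D < σ, the empty segments over the shortened intervals are not affected by φ. We obtain at least 20K − 3(2K + 1) ≥ 11K boxes of width σ that serve I and have disjoint x-ranges.

Some of these boxes may be obstructed.

- By (3), each host, with the leftovers above or below it, meets at most K + 1 boxes.
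- The movers and tall leftovers that protrude from the cells form at most K groups of width at most D. Each group meets at most two boxes.
- Each of the fewer than K leftovers of major spans inserted earlier has width at most σ and meets at most two boxes.

So fewer than 8K boxes are obstructed, and we use one of the others. ∎

## 5 Two cells with the same long middle span

Sections 5 to 7 concern the general setting. A short span [a, b] is a *bottom* span if b ≤ 1/3, a *top* span if a ≥ 2/3, and a *middle* span otherwise. If P exists, let

e = 1/3 − α − β,

so that P has height 2/3 + e.

**Lemma 5.** Suppose that one of the following conditions holds:

**5.1.** there is no open cell;

**5.2.** two cells of width at least D have the same middle span Z, and Z has length at least e.

Then we can compute an arrangement that satisfies Conditions 4.1, 4.2 and 4.3.

*Proof.* Choose y ∈ (1/3, 2/3), in the interior of Z if Condition 5.2 holds. Give the tall cells lift 1/3. Give a short cell with span [a, b] lift 0 if a < y and b < 2/3, and lift 2/3 otherwise.

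Every cell above a cell of positive lift starts above y, and so has lift 2/3. Hence there is no overlap. The cells below a tall cell have lift 0, which gives Condition 4.2.

Consider a vertical line through a cell with short span I. We claim that it has an empty segment serving I.

- Suppose the line meets a tall cell with span [a, b]. Then [a, a + 1/3] and [b + 1/3, b + 2/3] are empty. The first serves every span below the tall cell, and the second serves every span above it.
- Otherwise the lift jumps from 0 to 2/3 at some height s ∈ (1/3, 2/3). The empty segment [s, s + 2/3] contains [2/3, 1] and serves every short span.

So each major span I has supply at least 5N³L(I). Under Condition 5.1 we are done.

Under Condition 5.2 let Z = [a, b]. All cells below a cell with span Z have lift 0, and all cells above it have lift 2/3. Move the narrower of the two given cells into the x-range of the wider one, so that one of them has lift 0 and the other has lift 2/3. This x-range is disjoint from that of P.

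Let w ≥ D be the width of the moved cell. It leaves an empty box of width w with vertical extent [a, b + 2/3]. This extent contains [2/3, 1] and has length at least 2/3 + e. So the box serves the span of P, which is Condition 4.3. It also serves every short span. The supply of a major span I is thus at least max(w, 5N³L(I) − w) ≥ L(I). ∎

## 6 No two cells with the same long middle span

**Lemma 6.** If neither Condition 5.1 nor Condition 5.2 holds, then we can compute an arrangement that satisfies Conditions 4.1, 4.2 and 4.4.

By Condition 2.2 and (3), every major span has two cells wider than D. So every major middle span is shorter than e. The interval [1/3 + β, 2/3 − α] has length e. Hence such a span [a, b] has b ≤ 2/3 − α or a ≥ 1/3 + β.

A *low target* is a major span that is a bottom span, or a middle span with b ≤ 2/3 − α. A *high target* is a major span that is a top span, or a middle span with a ≥ 1/3 + β. Every major span is a low or a high target.

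We begin by giving all cells lift 1/3. A short cell with span [a, b] is a *lower cell* if a < 1/3, and an *upper cell* if b > 2/3. No cell is both. On each vertical line the lower cells come first and the upper cells come last. The *lower region* consists of the raised lower cells and the empty band [0, 1] × [0, 1/3]. The *upper region* consists of the raised upper cells and the band [0, 1] × [4/3, 5/3]. The two regions do not overlap.

**Claim.** The lower cells can be rearranged within the lower region, with lifts in [0, 2/3], such that

(i) every low target has a supply of at least its demand within the lower region;

(ii) for θ₀ = α or θ₀ = 1/3, the horizontal line at height θ₀ cuts no cell;

(iii) over the x-range of P, all lower cells end at height at most α;

(iv) over every spot, all lower cells end at height at most 1/3 + α.

The claim implies the lemma. Indeed, reflect the layout at height 1/2 and the arrangement at height 5/6. This replaces each lift λ by 2/3 − λ. It exchanges α with β, lower cells with upper cells, and low targets with high targets, and it preserves the relation "serves". So the claim applies to the upper cells as well.

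Then (i) gives Condition 4.1 and (iii) gives Condition 4.2. The tall cells lie within [1/3, 4/3], hence between the two lines from (ii). By (iv), Condition 4.4 holds with the interval [1/3 + α, 4/3 − β], which is the span of P raised by 1/3.

*Proof of the claim.* All empty segments used below start at height at most 2/3. By (1), we only have to check their lengths and their upper ends.

Let u = max(α, 1/3 − α). Call x *marked* if, in the layout, the vertical line through x has a cell boundary at a height in [u, 1/3]. Let Ω be the measure of the marked points. If some low target is a middle span, let S be one with the largest demand, and put L = L(S).

**Case 1. S does not exist, or Ω ≥ L.**

Give lift 0 to the cells with bottom spans, and let θ₀ = 1/3. Properties (ii) to (iv) are immediate.

On any vertical line, let y be the highest cell boundary of the layout with y ≤ 1/3. Then [y, y + 1/3] is empty. It serves every bottom span that occurs on this line. If the line is marked, the segment ends at height at least 2/3 − α, so it serves every middle low target. This proves (i).

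**Preparation for the other cases.** From now on Ω < L. Since S is shorter than e, we have e > 0 and α < 1/3.

Call a cell with span [a, b] a *splinter* if u ≤ a and b ≤ 1/3. Splinters lie over marked points, so their total width is at most NΩ < NL. Give each other lower cell with span [a, b] the lift

- 0, if b ≤ α;
- α, if α < b ≤ 2/3 − α and a < u;
- 1/3, otherwise.

These lifts never decrease upwards. We take θ₀ = α.

An unmarked line through a cell with span S meets a cell that starts below u and ends above 1/3. This cell is the one with span S or lies below it. So it has a middle span that ends at height at most 2/3 − α. By the pigeonhole principle there is a middle span Z = [a_Z, b_Z] with

a_Z < u  and  1/3 < b_Z ≤ 2/3 − α

whose cells have total width at least (5N³L − L)/N² ≥ 4NL.

These cells have lift α. Above each of them the heights [b_Z + α, b_Z + 1/3] are empty. We call this box its *shelf*. A shelf has height 1/3 − α ≥ e and ends above 2/3. It therefore serves all middle low targets and all bottom spans of length at most 1/3 − α. The latter include the spans of all splinters.

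In both remaining cases we move some cells, called *guests*, onto shelves. Shelves lie above θ₀ and share no x-range with a tall cell, so guests do not affect (ii) to (iv).

We record two observations on a low target I = [a, b] that is a bottom span. They hold in both cases.

(a) Suppose b ≤ α. On a line through a cell with span I, let y be the highest cell boundary of the layout with y ≤ α. Then [y, y + α] is empty and serves I. So I has enough supply.

(b) Suppose b > α and L(I) > L. The cells of I are too wide in total to lie over marked points only, so b < u. Hence u = 1/3 − α, and I is shorter than 1/3 − α. On a line through a cell with span I, let y be the top, in the layout, of the highest cell with lift α. Then b ≤ y ≤ 2/3 − α. The segment [y + α, y + 1/3] serves I, and it is empty unless the line meets a guest. So I has enough supply if the guests have total width at most N·L(I).

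**Case 2. Ω < L, and some cell with span Z has width at least NL.**

Put all splinters side by side on the shelf of this cell. Shelves of total width at least 3NL remain empty. They supply all middle low targets, and all bottom targets I with L(I) ≤ L and length at most 1/3 − α.

By (a) and (b), it remains to treat the targets I = [a, b] that are bottom spans with b > α and length above 1/3 − α. Such a span has a < α and b > u. So the cells below a cell with span I have lift 0. Since the splinters are gone, the cells above it have lift at least 1/3.

Give lift 1/3 to every cell with such a span I whose x-range does not overlap a spot. Below it, the segment [a, a + 1/3] is empty and serves I. Each spot contains cells with span I of total width at most D and overlaps at most two further ones. By Condition 2.2 and (3), the raised cells have total width at least 5N³L(I) − N²D ≥ L(I). This proves (i).

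Every cell with positive lift has lift at least α, and the cells with lift 0 end at height at most α unless α = 0. This gives (ii). The cells below P have lift 0, which gives (iii). Over a spot, all lower cells have bottom spans and lift at most α, which gives (iv).

**Case 3. Ω < L, and every cell with span Z is narrower than NL.**

Give the splinters lift α. Then all cells with bottom spans have lift at most α. There is no overlap, and (ii) to (iv) hold as in Case 2.

Apart from the widest one, the cells with span Z have total width at least 3NL. So the second widest has width at least 3NL/K > D. As Condition 5.2 fails, Z is shorter than e, and a cell with span Z fits on the shelf of any cell with span Z that is at least as wide.

Sort these cells by non-increasing width. Put the second on the shelf of the first, the fourth on the shelf of the third, and so on. The guests have total width V ≥ 3NL/2 ≥ L.

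Each guest leaves an empty box that ends at height b_Z + 1/3 > 2/3. This box has height at least 1/3:

- If a_Z ≤ α, the box starts at a_Z.
- Otherwise α < a_Z < u, so u = 1/3 − α and Z is longer than α. The box starts at height at most a_Z + α.

So these boxes serve every low target, which settles the targets with L(I) ≤ V. A target with L(I) > V ≥ L is a bottom span, and (a) or (b) applies to it. This proves the claim, and with it Lemma 6. ∎

## 7 Algorithm covers all cases

Let OPT ≤ 1. Lemma 3 provides a layout. If Condition 5.1 or 5.2 holds, Lemma 5 applies, and otherwise Lemma 6 does. In both cases Lemma 4 packs all selected rectangles.

In the original units, each rectangle then lies in [a + λ, b + λ] for a span [a, b] that it fits and some λ ∈ [0, 2H/3]. After the final move by ε, its bottom edge is at height at least a + ε ≥ r. It is delivered by time

b + 2H/3 + ε + q ≤ (5/3)(1 + c₁ε) + ε.

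All steps take polynomial time for fixed d and ε. By Lemma 2 the ratio is 5/3 + O(ε), and rescaling ε proves Theorem 1. ∎

## 8 No release and delivery times

In the plain setting c = 1/2, short spans have length at most 1/2, and only lengths matter for serving. If P exists, let e = 1/2 − α − β > 0, so that P has height 1/2 + e.

**Lemma 7.** In the plain setting we can compute an arrangement to which Lemma 4 applies.

*Proof.* We distinguish two cases.

**Case 1. There is no open cell, or some major span Z is longer than max(α, β, e).**

In the first situation let y = 1/2. In the second, Z lies neither in [0, α] nor in [1 − β, 1]. So we can choose y in the interior of both Z and the span of P.

Give lift 1/2 to the cells that start at height y or above, and lift 0 to the others. Every vertical line now has an empty segment of length 1/2, and Condition 4.2 holds. If there is no open cell, we are done.

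Otherwise, by Condition 2.2 and (3), two cells with span Z are wider than D. Put the narrower one, of width w, above the wider one with lift 1/2. This x-range is disjoint from that of P. The moved cell leaves an empty box of width w and height more than 1/2 + e, which gives Condition 4.3. Each major span I has supply at least max(w, 5N³L(I) − w) ≥ L(I).

**Case 2. P exists, and no major span is longer than max(α, β, e).**

Give a cell with span [a, b] lift 0 if b ≤ α, and lift 1/2 if a ≥ 1 − β. Give each remaining cell lift α if a < 1/2, and lift α + e otherwise.

Count the floor of the strip as having lift 0 and the ceiling as having lift 1/2. Along any vertical line, the lifts increase through values in {0, α, α + e, 1/2}. So the line has an empty segment of length at least max(α, e, β). This gives Condition 4.1.

The cells below P have lift 0 and those above it have lift 1/2, which is Condition 4.2. The lines at θ₀ = α and θ₁ = 3/2 − β cut no cell and have all tall cells between them. A tall cell with span [a, b] has a < 1/2 < b. So over its x-range no other cell enters [a + α, b + α + e]. This interval lies in [θ₀, θ₁] and is longer than 1/2 + e. Hence Condition 4.4 holds. ∎

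For OPT ≤ 1, Lemmas 3, 7 and 4 yield a packing of height at most 3H/2 = 3/2 + O(ε). With Lemma 2 this proves Theorem 3. ∎

## 9 Lower bounds

We reduce from Partition. Given positive integers s₁, …, s_n with sum 2B, all at most B, the question is whether some subset has sum B. Let k = B + 1. We use a strip of integer width W and write rectangles as (w, h, r, q).

We use one fact repeatedly. Rectangles whose vertical extents overlap pairwise are met by a common horizontal line, so their total width is at most W.

**Lemma 8.** For d = 2 it is NP-hard to distinguish OPT ≤ 3 from OPT ≥ 5.

*Proof.* Let W = B + kB. Job i has two plans:

- a *pole* (s_i, 3, 0, 0);
- an *early* rectangle (ks_i, 1, 0, 2) together with a *late* rectangle (ks_i, 1, 2, 0).

One more job consists of the rectangle X = (kB, 1, 1, 1).

Suppose that a subset has sum B. Use poles for its jobs and place them at the left. The remaining width kB holds a row of early rectangles, then X, then a row of late rectangles. The value is 3.

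Now suppose that no subset has sum B and that some packing has value below 5. The bottom edge y of X satisfies 1 ≤ y < 3. Each pole starts below 2 and ends at 3 or above. So the poles overlap X and each other vertically, and their numbers s_i sum to at most B, hence to at most B − 1.

The early rectangles therefore have total width at least k(B + 1) > W, so two of them are vertically disjoint. The same holds for the late rectangles. None of these fits beside X, because k > B.

Early rectangles start below 2 ≤ y + 1, so they lie below X. This gives y ≥ 2. Late rectangles end at height at least 3 > y, so they lie above X. One of them ends at height at least y + 3 ≥ 5, a contradiction. ∎

**Lemma 9.** For d = 1 it is NP-hard to distinguish OPT ≤ 5 from OPT ≥ 8.

*Proof.* Let W = B + kB + k²B. For each i there are two jobs, with two plans each:

- a *pole* (s_i, 5, 0, 0) or a *late* rectangle ((k + k²)s_i, 2, 3, 0);
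- a *post* (ks_i, 2, 0, 3) or an *early* rectangle (k²s_i, 1, 0, 4).

Two more jobs consist of X₁ = (k²B, 1, 1, 3) and X₂ = ((k + k²)B, 1, 2, 2). The width left beside X₁ is k² − 1, and the width left beside X₂ is k − 1.

Suppose that a subset has sum B. Use poles and posts for its indices and place them at the left, in this order, starting at height 0. At the right, place the early rectangles at height 0, X₁ at height 1, X₂ at height 2 and the late rectangles at height 3. The value is 5.

Now suppose that no subset has sum B and that some packing has value below 8. The bottom edges of X₁ and X₂ satisfy 1 ≤ y₁ < 4 and 2 ≤ y₂ < 5. All poles, posts and early rectangles start below 3.

The poles overlap X₂ and each other vertically, so their numbers sum to at most B − 1. The late rectangles then have total width above W, and two of them are vertically disjoint. A late rectangle fits beside neither X₁ nor X₂, and it ends at 5 or above. So it lies above both. Hence max(y₁, y₂) + 5 < 8, that is, y₁, y₂ < 3. As X₁ does not fit beside X₂, it lies below X₂, and y₁ < 2.

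Posts and early rectangles can lie neither beside nor above X₂. So they end below 3. An early rectangle can then lie neither beside nor above X₁, so it lies within [0, y₁]. The early rectangles thus overlap pairwise. Since k²(B + 1) > W, their numbers sum to at most B − 1.

The posts therefore have total width at least k(B + 1) = k². Each of them starts below 1 and ends at 2 or above, so they overlap X₁ and each other vertically. But only width k² − 1 is left beside X₁, a contradiction. ∎

Lemmas 8 and 9 prove Theorem 2. Both proofs use only the total width on horizontal lines. So the bounds also hold when the processors of a task need not be contiguous.

## 10 Conclusion

Unless P = NP, strip packing with alternative plans and time windows has approximation threshold exactly 5/3 for every fixed plan size d ≥ 2. Without release and delivery times the threshold is 3/2 for every fixed d.

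We have not settled the cases in between. For d = 1 the threshold lies between 8/5 and 5/3. If only release times are present, or if jobs have no alternatives, it lies between 3/2 and 5/3. Both reductions give the plans of one job different windows, so a lower bound above 3/2 for these two cases would need a different construction.
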